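\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\op}[1]{|#1\rangle\langle #1|}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\LL}{\mathcal{L}_{\mathsf{LoRA}}}
\newcommand{\JJ}{\mathcal{J}_{\mathsf{LoRA}}}
\newcommand{\ess}{\sigma_{\mathrm{ess}}}

\title{Global Optimality of Low-Rank Approximation\\ for Unbounded Operators via a Triangular Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank approximation (LoRA) objective finds the leading eigenfunctions of an operator without orthogonality constraints.
Jeong, Ryu, Yun and Wornell recently characterized its global minimizers for self-adjoint operators that are bounded above and may have continuous spectrum.
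Their proof solves a best-approximation problem for a projected operator, compares the projected eigenvalues with the true ones, and recovers the eigenfunctions by an induction based on spectral measures.
We prove the same theorem without these steps.
One QR factorization rotates the trial functions so that the $k$-th is orthogonal to the first $k-1$ eigenfunctions.
Completing a square then writes the excess of the objective over its minimum as a sum of nonnegative terms, from which the minimizers follow, degenerate levels included.
\end{abstract}

\section{Introduction}

Computing excited states variationally requires an objective whose minimizers span the desired eigenspace.
The low-rank approximation (LoRA) objective~\cite{LWZ,Ryu} is an unconstrained objective of this kind.
For a matrix it equals, up to a constant, the squared Frobenius error of a rank-$K$ approximation, so its guarantee is a form of the Eckart--Young theorem~\cite{EY,Schmidt}.
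A molecular Hamiltonian, however, is unbounded and has no orthonormal basis of eigenfunctions.

Jeong et al.~\cite[Theorem~D.1]{JRYW} established the guarantee in this setting, as the foundation of their algorithm NestedLoRA-VMC.
They reduce the problem to finite dimension by projecting the operator onto the span of the trial functions.
The reduction leaves three tasks: to solve the finite-dimensional problem with its equality case, to compare the projected eigenvalues with the true ones, and to show that the projected eigenvectors of a minimizer are true eigenfunctions (Table~\ref{tab:comparison}).

We leave the operator as it is and use a symmetry of the objective, which is unchanged when the trial functions are mixed by a unitary matrix.
We choose this matrix so that their overlaps with the true eigenfunctions form a \emph{triangular} matrix.
Such rotations of trial functions are a known device for bounding low eigenvalues of the Laplacian~\cite{AB,CQ,WX}, and we borrow the idea from that literature.

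\paragraph{Contributions.}
We show that, after this rotation, the theorem of~\cite{JRYW} follows at full strength from the elementary identity in Eq.~\eqref{eq:identity}.
The proof uses no form of the Eckart--Young theorem, no interlacing or trace inequality, and no compactness argument.
Spectral theory enters only through the existence of the top $K$ eigenfunctions, which is the classical min--max principle also invoked in~\cite{JRYW}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and reviews the existing proofs.
Section~\ref{sec:proof} proves the theorem and its corollary on sequential nesting, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:minmax} proves the min--max principle in the form we use.

\section{Preliminaries}
\label{sec:prelim}

Fix $K\ge1$, and let $\Hs$ be a real or complex Hilbert space of dimension greater than $K$, possibly infinite.
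The inner product $\ip{f}{g}$ is linear in $g$.
Let $\T$ be self-adjoint and bounded above, with dense domain $D\subset\Hs$; in quantum chemistry, $-\T$ is the Hamiltonian.
The essential spectrum $\ess(\T)$ is the spectrum with the isolated eigenvalues of finite multiplicity removed.
For $1\le j\le K+1$, the \emph{min--max values}
\begin{equation}
\label{eq:minmax}
\mu_j:=\sup_{V\subset D,\ \dim V=j}\ \ \min_{v\in V,\ \|v\|=1}\ip{v}{\T v}
\end{equation}
are nonincreasing in $j$.
The \emph{min--max principle}~\cite[Section~XIII.1]{RS} states that if $\mu_K>\sup\ess(\T)$, then $\mu_1,\ldots,\mu_K$ are the $K$ largest eigenvalues of $\T$, repeated according to multiplicity.

\subsection{The LoRA objective}

For $f=(f_1,\ldots,f_K)\in D^K$, define
\[
\LL(f):=-2\sum_{k=1}^K\ip{f_k}{\T f_k}+\sum_{k,\ell=1}^K|\ip{f_k}{f_\ell}|^2,
\qquad
A_f:=\sum_{k=1}^K\op{f_k}.
\]
The objective of~\cite{JRYW} takes nonzero ansatzes $\psi_k\in D$ and scales $\lambda_k\ge0$, and equals
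\begin{equation}
\label{eq:reparam}
\JJ(\psi_{1:K},\lambda_{1:K})=\LL(f)
\quad\text{with}\quad
f_k=\sqrt{\lambda_k}\,\psi_k/\|\psi_k\|.
\end{equation}
Every $f\in D^K$ has this form, so minimizing $\JJ$ is the same problem as minimizing $\LL$.

\subsection{Prior works on global optimality}

Earlier proofs follow three routes, of which only the last has been carried out for operators with continuous spectrum, to our knowledge.

\textbf{(1) Reduction to Eckart--Young.}
Ryu et al.~\cite[Theorem~3.1]{Ryu} apply Schmidt's theorem to compact operators, and their Theorem~C.5 treats self-adjoint operators with an orthonormal eigenbasis.
Chapman et al.~\cite{CWL} treat generalized matrix eigenvalue problems.
They obtain the equality case of Eckart--Young from that of von Neumann's trace inequality.

\textbf{(2) Analysis of Stationary Points.}
For a matrix, a minimizer exists by compactness, and one can find it by classifying the stationary points.
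See~\cite{LWZ} and~\cite[Theorem~2.1]{GLL} for the LoRA objective, and~\cite[Appendix~F]{XYW} for Eckart--Young itself.
We use the same first-order condition, but only after the identity has given the minimum and the orthogonality.

\textbf{(3) Projection onto the Trial Space.}
Jeong et al.~\cite{JRYW} rewrite $\LL$ through the Hilbert--Schmidt distance from $A_f$ to the projection of $\T$ onto $\mathrm{span}\{f_{1:K}\}$.
Their Lemma~D.1 identifies the unique nearest positive semidefinite (PSD) operator and bounds its eigenvalues by Courant--Fischer.
Their Lemma~D.2 derives Rayleigh's bound and its equality case from spectral measures, and an induction applies it to the projected eigenvectors.
We need only the inequality in Rayleigh's bound, and we prove it directly from Eq.~\eqref{eq:minmax}.

\section{Proposed proof: triangular rotation}
\label{sec:proof}

\begin{table}[t]
\centering
\small
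\caption{The two proofs of Theorem~\ref{thm:main}. Both start from the min--max principle.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Jeong et al.}~\cite{JRYW} & \textbf{This paper}\\
\midrule
\textbf{Reduction} & Projected operator, Hilbert--Schmidt identity & One QR factorization\\
\textbf{Lower bound} & Nearest PSD operator, then Courant--Fischer & Completing a scalar square\\
\textbf{Rayleigh's bound} & With equality case, by spectral measures & Inequality only, from Eq.~\eqref{eq:minmax}\\
\textbf{Minimizers} & Uniqueness of the PSD approximant, induction & Vanishing terms, one derivative\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Global minimizers of $\JJ$; {\cite[Theorem~D.1]{JRYW}}]
\label{thm:main}
Suppose that
\begin{equation}
\label{eq:hyp}
\mu_K>\max\bigl(\sup\ess(\T),\,0\bigr).
\end{equation}
Then $\mu_1,\ldots,\mu_K$ are the $K$ largest eigenvalues of $\T$ with multiplicity, and $\JJ$ attains the minimum value $-\sum_{k=1}^K\mu_k^2$.
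For each minimizer there are orthonormal $\varphi_1,\ldots,\varphi_K$ with $\T\varphi_k=\mu_k\varphi_k$ and
\begin{equation}
\label{eq:form}
\sum_{k=1}^K\lambda_k\frac{\op{\psi_k}}{\ip{\psi_k}{\psi_k}}=\sum_{k=1}^K\mu_k\op{\varphi_k}.
\end{equation}
When $\mu_K>\mu_{K+1}$, all minimizers give the same operator, namely the one that equals $\T$ on the top-$K$ eigenspace and vanishes on its orthogonal complement.
\end{theorem}

The first assertion is the min--max principle.
It lets us fix orthonormal $e_1,\ldots,e_K$ with $\T e_k=\mu_ke_k$.

\subsection{Two lemmas}

The first lemma is Rayleigh's classical bound, and the second arranges for it to apply to every trial function at once.

\begin{lemma}[Rayleigh's bound]
\label{lem:rayleigh}
Let $1\le k\le K+1$.
If $g\in D$ is orthogonal to $e_1,\ldots,e_{k-1}$, then $\ip{g}{\T g}\le\mu_k\|g\|^2$.
\end{lemma}

\begin{proof}
Suppose that $\|g\|=1$ and $t:=\ip{g}{\T g}>\mu_k$, and let $j\le k$ be the first index with $\mu_j<t$.
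In the orthonormal family $e_1,\ldots,e_{j-1},g$, the quadratic form of $\T$ is diagonal with entries $\mu_1,\ldots,\mu_{j-1},t$, all at least $t$.
Taking their span in Eq.~\eqref{eq:minmax} gives $\mu_j\ge t$, a contradiction.
\end{proof}

\begin{lemma}[Triangular rotation]
\label{lem:rotation}
For every $f\in D^K$ there is $g\in D^K$ with $A_g=A_f$ and $\LL(g)=\LL(f)$ such that each $g_k$ is orthogonal to $e_1,\ldots,e_{k-1}$.
\end{lemma}

\begin{proof}
Let $C:=[\ip{e_j}{f_\ell}]_{j,\ell=1}^K$.
Every square matrix has a QR factorization, so $C^\dagger=UR$ with $U$ unitary and $R$ upper triangular.
For $g_k:=\sum_\ell U_{\ell k}f_\ell$, the matrix $[\ip{e_j}{g_k}]=CU=R^\dagger$ is lower triangular, which is the required orthogonality.
Since $UU^\dagger=I$, we have $A_g=A_f$.
Finally, $\LL(f)=\operatorname{tr}(S^2-2M)$ with $S=[\ip{f_k}{f_\ell}]$ and $M=[\ip{f_k}{\T f_\ell}]$, and passing to $g$ conjugates both matrices by $U$.
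\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $f$ as in Eq.~\eqref{eq:reparam}, so that the left side of Eq.~\eqref{eq:form} is $A_f$, and let $g$ be its rotation from Lemma~\ref{lem:rotation}.
Completing the square in each diagonal term $\|g_k\|^4$ of $\LL(g)$ gives
\begin{equation}
\label{eq:identity}
\LL(f)+\sum_{k}\mu_k^2
=\underbrace{\sum_{k}\bigl(\|g_k\|^2-\mu_k\bigr)^2}_{(a)}
+\underbrace{\sum_{k\ne\ell}|\ip{g_k}{g_\ell}|^2}_{(b)}
+\underbrace{2\sum_{k}\ip{g_k}{(\mu_k-\T)g_k}}_{(c)}.
\end{equation}

\emph{Minimum.}
The terms $(a)$ and $(b)$ are sums of squares, and $(c)\ge0$ by Lemma~\ref{lem:rayleigh}.
Hence $\LL\ge-\sum_k\mu_k^2$, and $f_k=\sqrt{\mu_k}\,e_k$ gives equality.

\emph{Form of every minimizer.}
If $f$ is a minimizer, then $(a)=(b)=0$.
Thus the $\varphi_k:=g_k/\sqrt{\mu_k}$ are orthonormal, and $A_f=A_g=\sum_k\mu_k\op{\varphi_k}$.
Since $g$ is a minimizer too, for every $h\in D$,
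\begin{equation}
\label{eq:stationary}
0=\frac{d}{ds}\Big|_{s=0}\LL(g_1,\ldots,g_k+sh,\ldots,g_K)=4\operatorname{Re}\ip{h}{A_gg_k-\T g_k}.
\end{equation}
As $D$ is dense, $\T g_k=A_gg_k=\mu_kg_k$, that is, $\T\varphi_k=\mu_k\varphi_k$.

\emph{Uniqueness.}
Let $\mu_K>\mu_{K+1}$ and $E:=\mathrm{span}\{e_{1:K}\}$, and suppose that $\T\varphi=\mu\varphi$ with $\mu\ge\mu_K$.
In $r:=\varphi-\sum_j\ip{e_j}{\varphi}e_j$, only the indices with $\mu_j=\mu$ contribute, so $\T r=\mu r$.
Since $r\perp E$, Lemma~\ref{lem:rayleigh} gives $\mu\|r\|^2\le\mu_{K+1}\|r\|^2$, so $r=0$ and $\varphi\in E$.
Therefore $E$ is the top-$K$ eigenspace, and the $\varphi_{1:K}$ of any minimizer form an orthonormal basis of it.
So $A_f$ equals $\T$ on $E$ and vanishes on $E^\perp$.
\end{proof}

\subsection{Remarks}

\paragraph{Degenerate cases.}
Lemma~\ref{lem:rotation} allows $C$ to be singular, and Lemma~\ref{lem:rayleigh} allows ties among the $\mu_j$.
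Linearly dependent ansatzes, zero scales and degenerate levels therefore need no separate treatment.
In a real Hilbert space, $U$ is taken real orthogonal.

\paragraph{Role of the hypotheses.}
The condition $\mu_K>\sup\ess(\T)$ serves only to supply $e_{1:K}$.
Whenever such eigenfunctions exist and $\mu_K>0$, the proof applies unchanged, even if $\mu_K$ lies at the edge of the essential spectrum.

\subsection{Fixed point of sequential nesting}

The companion result of~\cite{JRYW}, that nesting returns the eigenpairs in order, follows from the minimum value and the first-order condition.

\begin{corollary}[{\cite[Corollary~D.1]{JRYW}}]
Assume Eq.~\eqref{eq:hyp}.
Suppose that, for each $k\le K$, the pair $(\psi_k,\lambda_k)$ minimizes $\JJ(\psi_{1:k},\lambda_{1:k})$ given the earlier pairs.
Then the $\psi_k$ are mutually orthogonal, $\T\psi_k=\mu_k\psi_k$, and $\lambda_k=\mu_k$.
\end{corollary}

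\begin{proof}
Take $f$ as in Eq.~\eqref{eq:reparam}, and assume the claim for the indices below $k$.
Since eigenvalues are counted with multiplicity, some unit eigenfunction $\varphi$ with eigenvalue $\mu_k$ is orthogonal to $f_{1:k-1}$.
Using $\sqrt{\mu_k}\,\varphi$ as the $k$-th function gives the value $-\sum_{\ell\le k}\mu_\ell^2$, which is the global minimum by Theorem~\ref{thm:main} at rank $k$.
Hence $f_{1:k}$ is a global minimizer, and Eq.~\eqref{eq:stationary}, which holds at any minimizer, gives $\T f_\ell=A_{f_{1:k}}f_\ell$ for $\ell\le k$.
For $\ell<k$ this reads $\ip{f_k}{f_\ell}f_k=0$, so $f_k\perp f_\ell$.
For $\ell=k$ it then reads $\T f_k=\lambda_kf_k$.
The objective thus equals $-\sum_{\ell<k}\mu_\ell^2-\lambda_k^2$, which forces $\lambda_k=\mu_k>0$ and proves the claim for $k$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

After a triangular rotation, the excess of the LoRA objective splits into errors of scale, of orthogonality and of energy, each nonnegative.
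This splitting involves only the top $K$ eigenfunctions, so the proof is the same for a matrix and for a molecular Hamiltonian.

\paragraph{Limitations.}
The theorem is due to~\cite{JRYW} and both lemmas rest on classical ideas; our contribution is to combine them through Eq.~\eqref{eq:identity}.
The rotation depends on the unknown eigenfunctions, so it is a tool for analysis only.
Like the original, the result concerns minimization over all of $D$ and does not address the training of a parametric ansatz.

\appendix
\section{The min--max principle}
\label{app:minmax}

Jeong et al.~\cite{JRYW} cite this principle, and we include its standard proof for completeness.
It uses two basic facts about a self-adjoint operator bounded above: the supremum of its Rayleigh quotient is the largest point of its spectrum, and an isolated point of its spectrum is an eigenvalue.

Let $\mu_K>\sup\ess(\T)$ and $k\le K$, and suppose that orthonormal $e_1,\ldots,e_{k-1}$ with $\T e_j=\mu_je_j$ have been found.
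The restriction $\T_W$ of $\T$ to their orthogonal complement $W$ is self-adjoint, and its spectrum lies in that of $\T$.
Let $s$ be the supremum of its Rayleigh quotient.
Lemma~\ref{lem:rayleigh}, whose proof uses only $e_{1:k-1}$, gives $s\le\mu_k$.
Every $k$-dimensional subspace of $D$ contains a unit vector of $W$, so $\mu_k\le s$.
Thus $\mu_k=s$ lies in the spectrum of $\T_W$.
It is isolated there because $\mu_k>\sup\ess(\T)$, so it has a unit eigenfunction $e_k\in W$.

This constructs $e_{1:K}$.
On their orthogonal complement, Lemma~\ref{lem:rayleigh} gives $\T\le\mu_{K+1}\le\mu_K$, so $\mu_1,\ldots,\mu_K$ are the $K$ largest eigenvalues with multiplicity. \qed

\end{document}
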